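# The Cost of Oblivious Sorting under Ownership Types with Presburger Refinements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka, Sakayori and Kobayashi verify programs with pointer arithmetic by combining ownership functions with refinement types. We show that typability in their system can force a polynomial slowdown. Consider a program without nested pointers that rearranges $n$ cells in place by conditional exchanges, and then passes them, with write permission, to a routine asserting that they are partitioned at a given threshold. Suppose that the program is oblivious: whatever its loads return, it reaches that routine after exchanges on the same sequence of pairs of cells. If it has at most $k$ variables in scope and is typable with Presburger refinements, then it performs more than $n^{1+1/(4k+3)}$ exchanges for all large $n$, whichever ownership functions are used. Conversely, we construct typable sorting networks with $O(k)$ variables and $O(n^{1+1/k}\log n)$ comparators. The optimal exponent is therefore $1+\Theta(1/k)$.

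## 1 Introduction

ConSORT [13] uses fractional ownership to permit strong updates of refinement types. Tanaka, Sakayori and Kobayashi [11] extended it to pointer arithmetic by letting ownerships and refinements depend on an index. Their verifier reduces array programs to Horn clauses over integers alone. Among its limitations, they name the restriction of ownerships to intervals and the heuristic that finds those intervals. This paper establishes a limitation that survives every improvement of ownership inference.

**Review of Index-Dependent Refinements.** A pointer type describes each cell separately, in terms of its index and the integer variables in scope. It cannot say directly that one cell is at most the next. Sorting can nevertheless be verified, in the manner of the zero-one principle [7]. Fix an arbitrary threshold $v$, and call a value *low* if it is at most $v$ and *high* otherwise. An array is sorted exactly when, for every $v$, no high value precedes a low one.

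Let $A(m,\beta)$ be the type of a pointer that owns $m$ cells, the $i$-th of which is low exactly when $\beta(i)$ holds. A comparator is typed as follows.

```
                        // p : A(2, β)
let q = p ⊞ 1 in        // p owns cell 0, q owns cell 1
let x = *p in           // x ≤ v ⇔ β(0)
let y = *q in           // y ≤ v ⇔ β(1)
let c = x − y in
ifnp c then (p := x; q := y) else (p := y; q := x);
alias(q = p ⊞ 1)        // p : A(2, β′)
```

Here $\beta'(0)=\beta(0)\lor\beta(1)$ and $\beta'(1)=\beta(0)\land\beta(1)$. A sorted run is described by one integer, its number of low cells. One may therefore hope to verify any sorting network by adding ghost code that maintains such integers. Recursion seems to help as well, since pointer arithmetic lets each stack frame keep its own slice of the array with its own refinement.

**Results of This Paper.** We study in-place programs without nested pointers that are oblivious whatever their loads return, and that hand the array, writable, to a final check (Definition 2.1). Refinements are Presburger formulas.

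- A typable program with at most $k$ variables in scope performs more than $n^{1+1/(4k+3)}$ exchanges for all large $n$ (Theorem 4.1). Ownership functions are arbitrary. Loads, integer computation, recursion and auxiliary integer arrays are free of charge.
- With $O(k)$ variables, $O(n^{1+1/k}\log n)$ comparators suffice, using only the interval ownerships of [11] (Theorem 5.1).

Within this class, size $O(n^{1+\varepsilon})$ is thus attainable for every $\varepsilon>0$, while size $n^{1+o(1)}$ is not. In particular, no ghost code permitted by the definition makes the networks of Batcher [2] or of Ajtai, Komlós and Szemerédi [1] typable. We also identify an extension that removes the obstacle: if the types of arguments after a call may mention its result, then $O(n\log^2 n)$ comparators suffice.

Sections 2 and 3 fix the language and the type system. Section 4 presents the lower bound, and Section 5 the construction. Sections 6 and 7 contain related work and open questions. Appendix A proves the two lemmas behind the lower bound.

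## 2 Target Language

### 2.1 Syntax and Semantics

We use the language of [11] without nested pointers, which is the fragment that its verifier implements. A program consists of first-order recursive functions whose bodies are expressions:

```
e ::= n | x | let x = e₁ in e₂ | ifnp x then e₁ else e₂
    | let x = f(y₁,…,yₘ) in e | let x = y op z in e
    | let x = alloc n in e | let x = *y in e | x := y; e
    | let x = y ⊞ z in e | alias(x = y ⊞ z); e | assert(φ); e
```

Variables are immutable and hold integers or addresses. An address consists of an array and an offset, and `⊞` adds to the offset. Cells hold integers. The conditional tests $x\le0$. An alias test stops the run if its equation is false. The operators are addition, subtraction and division by a positive constant.

### 2.2 Oblivious Sorters

An *exchange* is an execution of the following code, up to the second store of the branch taken.

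```
let x = *p in let y = *q in let c = e in
ifnp c then (p := x; q := y; e₁) else (p := y; q := x; e₂)
```

The expression `e` uses only integer operations and conditionals. It may mention any integer variable in scope. The exchange is a *comparator* if `e` computes $x-y$ or $y-x$.

Consider a program with two distinguished functions, `sort` and `check`. A run starts with `sort(n, v, p)`, where $n\ge1$ and $p$ points to the first cell of an array of length $n$, the *main array*. We count an exchange of cells of the main array as one step. In a *perturbed run*, until `check` is first called, the main array may be overwritten arbitrarily between steps and assertions are ignored.

**Definition 2.1.** The program is an *oblivious sorter* if the following hold.

- **(S1)** For each $n$ there are sets $P_1,\dots,P_{T(n)}$, each of at most two cells of the main array, with this property. Every perturbed run reaches a call of `check`, and its stores to the main array before the first such call are those of $T(n)$ exchanges, on $P_1,\dots,P_{T(n)}$ in order.
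- **(S2)** That call fails an assertion if a high value precedes a low value in the main array. Unless it fails an assertion, it stores to every cell of the main array.

The *width* of the program is the largest number of variables in scope at any program point.

The stores in (S2) may simply write back the values read. They express that the client receives a writable array.

**Remark 2.2.** Condition (S1) holds for a sorting network together with any ghost code that leaves the main array unchanged and completes normally whatever its loads return. Such code may read at data-dependent addresses, recurse, and use further arrays. The definition also admits programs that inspect $v$ and merely partition the array. The lower bound covers those too. ∎

## 3 Type System

### 3.1 Types

The types are
$$\{\nu:\mathbf{int}\mid\varphi\}\qquad\text{and}\qquad(\lambda i.\{\nu:\mathbf{int}\mid\varphi\})\ \mathbf{ref}^{\,r}.$$
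A pointer $p$ of the second type holds ownership $r(i)\in[0,1]$ of the address $p+i$, and *claims* that its content $\nu$ satisfies $\varphi$. Both $r$ and $\varphi$ may depend on integer variables in scope. Well-formedness requires the claim to be trivial wherever the ownership is zero.

A function type has the form
$$\langle x_1:\tau_1,\dots,x_m:\tau_m\rangle\to\langle x_1:\tau_1',\dots,x_m:\tau_m'\mid\tau\rangle .$$
We call $\tau_i$ the *pre-types* and $\tau_i'$ the *post-types*. These types and the result type $\tau$ may mention the integer parameters. The result has no name, so post-types cannot mention it.

### 3.2 Typing Rules

Let $\llbracket\Gamma\rrbracket$ be the conjunction of the integer refinements in an environment $\Gamma$. On our fragment, the rules of [11] act as follows.

- **Splitting.** Copying a pointer, adding an offset, or passing an alias test redistributes types between two pointers. At each address, the sum of the ownerships and the conjunction of the claims are preserved.
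- **Weakening.** Ownerships may be lowered, variables dropped, and refinements replaced by consequences under $\llbracket\Gamma\rrbracket$.
- **Integers.** Literals and results of operators receive their exact refinements, and copies inherit refinements. Each branch of a conditional records the outcome of the test.
- **Allocation.** The new pointer has ownership 1 of the new cells and makes trivial claims.
- **Load.** `let x = *y` requires $r(0)>0$. The variable $x$ inherits the claim of $y$ at index 0, and that claim may be strengthened by $\nu=x$.
- **Store.** `x := y` requires $r(0)=1$. The claim of $x$ at index 0 is replaced by $\nu=y$ together with a refinement of $y$.
- **Call.** The arguments must have the pre-types, and afterwards have the post-types. Each function body is checked against its function type.

As in the formalization of Fujiwara et al. [6], conditions on ownerships are checked under $\llbracket\Gamma\rrbracket$, and the arguments of a call are distinct variables. We also take the two pointers in an alias test to be distinct variables.

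**Definition 3.1.** An oblivious sorter is *Presburger-typable* if it has a typing derivation in which all refinements are Presburger formulas and `sort` has the pre-types
$$n:\{\nu:\mathbf{int}\mid\nu\ge1\},\qquad v:\mathbf{int},\qquad p:(\lambda i.\mathbf{int})\ \mathbf{ref}^{\{[0,n-1]\mapsto1\}} .$$
The other ownership functions in the derivation are arbitrary and need not be computable.

## 4 Lower Bound

**Theorem 4.1 (Lower bound).** Every Presburger-typable oblivious sorter of width $k$ satisfies $T(n)>n^{1+1/(4k+3)}$ for all sufficiently large $n$.

### 4.1 Certificates

We set $v=0$ and fill the main array with zeros and ones. What the types say about it is then a subcube of $\{0,1\}^n$.

A *box* is a pair $(Z_0,Z_1)$ of disjoint sets of cells. The remaining cells are *free*. A word $x\in\{0,1\}^n$ *fits* the box if $x_j=b$ for both bits $b$ and all $j\in Z_b$. The *$b$-filling* of the box is the fitting word that gives $b$ to every free cell. For sets $P_1,\dots,P_T$ of at most two cells each, put
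$$E(s,t)=\bigcup\{P_i\mid s<i\le t,\ 1\le i\le T\}.$$

**Definition 4.2.** A *$(C,k)$-certificate* for $P_1,\dots,P_T$ is a rooted tree without infinite branches, in which every node $u$ has a time $t(u)\in\{0,\dots,T\}$ and a box $(Z_0(u),Z_1(u))$. Say that a child $w$ of $u$ *receives* a word $x$ if $t(w)\ge t(u)$ and the entries of $x$ within $E(t(u),t(w))$ can be permuted to give a word that fits $w$. We require the following.

- **(C1)** The root has time 0 and all its cells are free. Every leaf has at most one free cell.
- **(C2)** Every inner node $u$ is of one of two kinds.
  - A *query node* has one child for each word $x$ that fits $u$. The edge is labelled $x$, and the child receives $x$ and has time at most $t(u)+1$.
  - A *jump node* has a single child, which receives both fillings of $u$.
- **(C3)** For every nonempty set $X$ of cells, the boxes of the nodes have at most $C|X|^k$ distinct restrictions to $X$.

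### 4.2 Main Lemmas

**Lemma 4.3 (Extraction).** For every Presburger-typable oblivious sorter of width $k$ there is a constant $C$ such that, for every $n$, the sequence $P_1,\dots,P_{T(n)}$ has a $(C,k)$-certificate.

**Lemma 4.4 (Certificate bound).** For all $C,k\ge1$ and all sufficiently large $n$, a sequence $P_1,\dots,P_T$ on $n$ cells that has a $(C,k)$-certificate satisfies $T>n^{1+1/(4k+3)}$.

Theorem 4.1 follows at once. Both lemmas are proved in Appendix A, and we give the ideas here.

In Lemma 4.3, the difficulty is that a deep stack can describe boxes of unbounded complexity. There are two kinds of call. A call that returns ends in a box fixed before the call, so it becomes a jump. A call that can reach `check` must take all ownership with it, so the frames below it say nothing about the array.

In Lemma 4.4, a certificate may learn and forget cells at will, so we cannot assume that it keeps sorted runs. Instead, an adversary controls how many zeros and ones are known among the cells exchanged in a given period. Doing so in $2k$ nested periods yields many boxes at a single time. Any two differ substantially on the cells exchanged near that time, at one of the $2k$ scales. A small set of cells then distinguishes them all, contrary to (C3).

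## 5 Upper Bound

**Theorem 5.1 (Upper bound).** For each fixed $k\ge1$ there is a Presburger-typable oblivious sorter of width $O(k)$ with $T(n)=O(n^{1+1/k}\log n)$. Its exchanges are comparators that form a sorting network. Every ownership in its typing has the form $[l,u]\mapsto1$, with $l,u$ affine and the interval possibly empty.

### 5.1 Merging

For a Presburger formula $\beta(i)$, called a *pattern*, define
$$A(m,\beta)=(\lambda i.\{\nu:\mathbf{int}\mid 0\le i<m\Rightarrow(\nu\le v\Leftrightarrow\beta(i))\})\ \mathbf{ref}^{\{[0,m-1]\mapsto1\}}.$$

A pointer $p$ that owns $m$ cells can *lend* the slice $[l,u)$ by binding $q=p\boxplus l$ and $q'=q\boxplus(u-l)$. The pointers $p,q,q'$ then own $[0,l-1]$, $[0,u-l-1]$ and $[0,m-u-1]$, with the corresponding claims. Repeating the two equations as alias tests, in reverse order, returns everything to $p$. These tests always succeed.

To compare cells $i<j$, we lend $[i,j)$ and apply a comparator to $q,q'$. As in Section 1, both branches establish the pattern with $\beta(i)\lor\beta(j)$ at $i$ and $\beta(i)\land\beta(j)$ at $j$. We need two loops of comparators.

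- A *half-cleaner* on $m=2h$ cells compares $t$ with $t+h$ for $t=0,\dots,h-1$. After $t$ iterations, the pattern is $\beta(i)\lor\beta(i+h)$ for $i<t$, it is $\beta(i-h)\land\beta(i)$ for $h\le i<h+t$, and it is $\beta(i)$ elsewhere.
- A *bubble pass* compares $t$ with $t+1$ for $t=0,\dots,m-2$. Put $\alpha(i)\equiv\forall j\in[0,i].\,\beta(j)$. After $t$ iterations, the pattern is $\alpha(i)\lor\beta(i+1)$ for $i<t$, it is $\alpha(t)$ for $i=t$, and it is $\beta(i)$ elsewhere.

These patterns are Presburger formulas in $i$, $t$ and the parameters. Each loop is therefore typable as a recursive function with counter $t$. Its pre-type carries the current pattern and its post-type carries the final one.

For $0\le a<m$ and $0\le c\le m$, let
$$\beta_{a,c}(i)\equiv(a\le i<a+c)\lor(i<a+c-m).$$
This says that the low cells form a cyclic interval with start $a$ and length $c$. The next lemma types a version of Batcher's bitonic merge [2].

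**Lemma 5.2.** There is a function `merge(m, a, c, v, p)` of constant width in which $p$ has pre-type $A(m,\beta_{a,c})$ and post-type $A(m,\,i<c)$. It applies $O(m\log m)$ comparators, which depend only on $m$. There is likewise a descending version with post-type $A(m,\,i\ge m-c)$.

*Proof.* If $m=1$, return.

If $m=2h$, apply a half-cleaner. Reduce the cyclic interval of low cells modulo $h$. The first half is now low at the residues covered at least once, and the second half at those covered twice. So the halves have parameters $(a\bmod h,\min(c,h))$ and $(a\bmod h,\max(c-h,0))$, where $a\bmod h$ is $a$ or $a-h$. Lend each half to a recursive call. The two post-types combine to $A(m,\,i<c)$.

If $m>1$ is odd, apply a bubble pass. On the pattern, this deletes the first high entry, if there is one, and appends it at the end. The first $m-1$ cells now have parameters $(\max(a-1,0),\min(c,m-1))$, and the last cell is low exactly when $c=m$. A recursive call on the first $m-1$ cells gives $A(m,\,i<c)$.

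All parameters are computed by operators and conditionals, so their exact values appear in $\llbracket\Gamma\rrbracket$ and justify the weakening steps. The recursion has depth $O(\log m)$ and applies at most $m$ comparators per level.

For the descending version, reverse each comparator and exchange the roles of low and high. The high cells also form a cyclic interval. ∎

### 5.2 The Sorter

*Proof of Theorem 5.1.* Omitting bindings of intermediate integers, the checker is

```
check(n, v, c, p) {
  ifnp n then 0 else
  let x = *p in assert(x ≤ v ⇔ c > 0); p := x;
  let q = p ⊞ 1 in check(n − 1, v, c − 1, q) }
```

It satisfies (S2). It is typable with pre-type $A(n,\,i<c)$ for $p$ and a post-type with no ownership.

The function `sort` computes $B=\lceil n^{1/k}\rceil$ and $\theta_s=B^{k-s}$ for $1\le s<k$. The typing needs no facts about these numbers. Let $\theta_k$ be the literal 1.

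It then calls a tail-recursive function that maintains $k+1$ consecutive runs at the start of the array, all initially empty. Run $s$, for $0\le s\le k$, has length $\ell_s$ and $c_s$ low cells. Its low cells come first if $s$ is even and last if $s$ is odd. Put $\ell=\sum_s\ell_s$. The pre-type states these patterns, together with $0\le c_s\le\ell_s$ and $\ell\le n$. It gives $p$ ownership of all $n$ cells and makes trivial claims from cell $\ell$ on. The post-type has no ownership.

Call $s\ge1$ *ready* if $\ell_s\ge1$ and either $\ell_s\ge\theta_s$ or $\ell=n$. Each iteration does the following.

1. If $\ell_0=n$, call `check(n, v, c₀, p)` and return.
2. Otherwise, if some $s$ is ready, take the least one. The low cells of runs $s-1$ and $s$ form a cyclic interval in their union. Lend the union to `merge`, in the direction of run $s-1$. Add $(\ell_s,c_s)$ to $(\ell_{s-1},c_{s-1})$ and make run $s$ empty.
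3. Otherwise $\ell<n$ and $\ell_k=0$. Load cell $\ell$ and set $\ell_k=1$. Set $c_k=1$ if the value is low, and $c_k=0$ otherwise.

Step 2 restores the pre-type by Lemma 5.2. Step 3 restores it because the load rule equates the cell with the tested variable. There are $O(k)$ parameters and $O(k)$ temporaries.

Every iteration before the last adds a cell or moves a nonempty run to a lower index, so the loop terminates. The lengths $\ell_s$, and hence all comparators, depend only on $n$. This gives (S1).

Consider a merge made while $\ell<n$. By the minimality of $s$, or by $n\le B^k$ if $s=1$, we have $\ell_{s-1}\le B^{k-s+1}\le B\ell_s$. The merge thus costs $O(B\log n)$ for each cell of run $s$. Each cell changes run $k$ times, so these merges cost $O(kBn\log n)$ in total. Once $\ell=n$, at most $k^2$ merges remain, each of cost $O(n\log n)$.

Finally, no assertion fails for any $v$, by Lemma A.1. The comparators do not depend on $v$, so they sort. ∎

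### 5.3 Limitations

The following examples show the role of three restrictions in Theorem 4.1.

**Example 5.3 (Post-types that mention the result).** Extend the system so that post-types may mention an integer result $c$. A function can then take $m$ cells with trivial claims, return their number $c$ of low values, and have post-type $A(m,\,i<c)$ or its descending counterpart.

For $m=1$, the function loads the cell. For $m>1$, it sorts the first $\lfloor m/2\rfloor$ cells ascending and the others descending. It then calls `merge`, with parameters computed from the two results, and returns their sum. Followed by `check`, this is an oblivious sorter of constant width with $O(n\log^2n)$ comparators, typed with Presburger refinements and interval ownerships. ∎

**Example 5.4 (Full arithmetic).** Allow refinements with both multiplication and quantifiers. A program can then record the whole pattern in the bits of one integer $w$, since "bit $i$ of $w$ is 1" is definable. Terminating functions on integers can be typed by their graphs, so $w$ can be updated exactly at each comparator. With the invariant "the remaining comparators sort $w$", every computable family of sorting networks becomes typable. ∎

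**Example 5.5 (Unperturbed runs only).** Suppose that (S1) were required only of unperturbed runs. A program could apply any sorting network with trivial claims and then scan the array, diverging unless it is partitioned, and call `check` at the end of the scan. This program is typable, but its typing proves nothing about the network. Perturbed runs exclude it. ∎

## 6 Related Work

The type system studied here is that of Tanaka et al. [11], which extends ConSORT [13]. They illustrate the limitations of their method with individual programs. Fujiwara et al. [6] let ownership depend on the indices of enclosing arrays and mechanize soundness. Their post-types also cannot mention the result, but our theorem does not cover their nested arrays. We know of no earlier bound for these systems that applies to all typable oblivious sorters.

Monniaux and Gonnord [8] abstract an array by one or more distinguished cells. The refinements of [11] correspond to one cell. They observe that one cell cannot express sortedness, and verify selection sort with two. With a threshold, one cell can express the specification, and our bounds measure what proving it costs. Lemma 4.4 does not mention types, so it also applies to inductive invariants of sorting networks that are unions of boxes from a family satisfying (C3).

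Efficient networks have been verified by other methods, for example in a proof assistant [12], and for each fixed length by the tools of djbsort [4].

Pippenger [10] proved that a language restriction, the absence of mutation in Lisp, can cost a logarithmic factor for on-line symbolic computations. Munro and Paterson [9] proved trade-offs between passes and storage for selection. Our programs have unbounded storage, and only the description of the array is limited.

The construction in Section 5 combines bitonic merging [2] with a bounded number of levels, as in the transformations of Bentley and Saxe [3]. The sampling step at the end of Appendix A is Dudley's packing argument [5].

## 7 Conclusion

For oblivious sorters without nested pointers, typability with Presburger refinements and $k$ variables in scope costs $n^{1+\Theta(1/k)}$ exchanges. Interval ownerships already attain this order, so richer ownership functions cannot improve it.

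We have not determined the constant in the exponent. The lower bound does not cover nested pointers, read-only checkers, or algorithms that exchange cells at data-dependent positions. It is also open whether $n\log^2n$ is optimal for comparators once post-types may mention results.

## Appendix A. Proof of the Lower Bound

Sections A.1 and A.2 prove Lemma 4.3. Sections A.3–A.5 prove Lemma 4.4 and can be read independently.

### A.1 Valid Configurations

We need subject reduction [11] in a form that keeps the environments of a fixed derivation explicit.

A *state* consists of the call stack and the contents of all arrays other than the main array. Each frame has a program point, values for its variables, and an environment. The top frame carries the input environment of the outermost judgment for the expression about to be evaluated. A suspended frame carries the environment at its pending call, with the pointer arguments removed.

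Evaluating a variable or literal passes its value to the enclosing `let` in one step, returning from the function if necessary. For definiteness, allocation fills new arrays with zeros.

A pair $(S,x)$ of a state and contents of the main array is *valid* if:

- **(V1)** in every frame, the integer variables satisfy their refinements;
- **(V2)** the ownership of each address, summed over all frames, is at most 1, and is 0 if the address is unallocated;
- **(V3)** every claim about an allocated address is true.

The initial configuration is valid for every $x$.

**Lemma A.1.** A step from a valid configuration fails no assertion, and the resulting configuration, if any, is valid. The total ownership of an already allocated address does not increase. Whenever an address is stored to, the top frame holds ownership 1 of it.

*Proof.* We inspect the rules, treating an exchange one operation at a time. By (V1), every condition checked under $\llbracket\Gamma\rrbracket$ holds for the actual values. This covers assertions, weakening, and the ownership needed for a store. The integer rules introduce only true refinements.

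Splitting preserves ownerships and claims at each address. For an alias test, this uses the equation that has just been checked. Allocation concerns only fresh addresses.

A load reads an address with positive ownership. That address is allocated by (V2), so its claim holds of the loaded value by (V3). The added equation is true.

At a store, the storing pointer has ownership 1. By (V2), all other pointers in all frames have ownership 0 of that address, so their claims there are trivial. The new claim is true by (V1).

A call moves types from arguments to parameters with the same values. A return moves the post-types back, transfers the type of the result, and discards the frame. Since the arguments are distinct, neither step duplicates ownership. ∎

### A.2 Proof of Extraction

Fix $n$ and put $v=0$. For a state $S$, let $Z_b(S)$ be the set of cells of the main array at which some claim is false of the value $1-b$.

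Call $S$ *good* if it occurs in a perturbed run before `check` is entered, and $(S,x)$ is valid for some $x\in\{0,1\}^n$. Good states have two properties.

**(G1)** The pair $(Z_0(S),Z_1(S))$ is a box, and for $y\in\{0,1\}^n$, the configuration $(S,y)$ is valid exactly when $y$ fits it. Indeed, (V1) and (V2) ignore the contents, and (V3) constrains each cell separately.

**(G2)** Every cell of the main array has total ownership exactly 1. To see this, continue from a valid $(S,x)$ without perturbation. By (S1), (S2) and Lemma A.1, the run reaches `check` and stores to every cell. This needs ownership 1, and ownership never increases.

Call a good state *exposed* if its suspended frames own nothing of the main array. We build a tree of exposed states, starting from the initial state, whose cells are all free. The time of a node is the number of exchanges performed so far on the main array. There are three cases for a node $S$.

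**Case 1: the next step calls `check`.** Then $S$ is a leaf. If two cells $i<j$ were free, some fitting word would have 1 at $i$ and 0 at $j$. By (G1) and (S2), a run from a valid configuration would fail an assertion, contrary to Lemma A.1. This proves (C1).

**Case 2: the next step is another call, and from both fillings of $S$ the unperturbed run returns from it without calling `check`.** Let $S^0,S^1$ be the states just after the two returns. Both are good. Both are exposed, because their suspended frames are those of $S$. Their stacks, including the environments, agree except for the value of the result variable $z$.

We show that they have the same box. If $z$ is an integer, no claim mentions it, since neither the caller's earlier types nor the post-types do.

Suppose that $z$ is a pointer. It has the same type in both states. By (G2), it also holds the same ownership of each cell of the main array in both states. If that ownership is everywhere zero, its claims on the main array are trivial. Otherwise $z$ points into the main array in both states. By (V2), its ownership function then has finite nonempty support, and its two offsets shift that support to the same set. So the offsets, and hence the claims, agree.

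Make $S$ a jump node whose child is one of $S^0,S^1$ with the larger time. By Lemma A.1 and (G1), the final contents of both runs fit the common box. Hence the child receives both fillings.

**Case 3: otherwise.** Make $S$ a query node. For each fitting word $x$, its child is the state reached from $(S,x)$ in one step. That step exists by (S1). By Lemma A.1, the child is good and receives $x$.

The child is clearly exposed unless the step is a call. If it is a call, the child does not depend on $x$. Since Case 2 does not apply, the run from one of the fillings enters `check` while the caller is still suspended. There it stores to every cell. By Lemma A.1 and (V2), the suspended caller owns nothing of the main array, so the child is exposed.

This proves (C2). An infinite branch would be a perturbed run that never reaches `check`, which (S1) excludes.

For (C3), note that the box of an exposed state depends only on its top frame. The statement $j\in Z_b(S)$ is a Presburger formula in $j$ and a vector $y\in\mathbb Z^k$, which lists the integer values and pointer offsets of that frame. The formula is determined by the environment and by which pointers point into the main array. It therefore comes from a finite set that does not depend on $n$.

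After quantifier elimination, each formula is a Boolean combination of linear inequalities and congruences with fixed moduli. Substituting all $j\in X$ gives $O(|X|)$ hyperplanes in $y$, which determine $O(|X|^k)$ sign patterns. The congruences depend only on $y$ modulo a fixed integer. So there are $O(|X|^k)$ restrictions to $X$, with a constant independent of $n$. This proves Lemma 4.3. ∎

### A.3 Paths and Tasks

Fix $C$ and $k$, and put $\varepsilon=1/(4k+3)$. Suppose for a contradiction that a $(C,k)$-certificate exists with $T\le n^{1+\varepsilon}$ and $n$ large. Implicit constants depend only on $C$ and $k$.

If a child $w$ of $u$ receives $x$, and $U\supseteq E(t(u),t(w))$, then for both bits $b$,
$$|Z_b(w)\cap U|\le|\{j\in U\mid x_j=b\}|,\qquad Z_b(w)\setminus U\subseteq\{j\mid x_j=b\}.\tag{1}$$
At a jump node we may take for $x$ the $(1-b)$-filling, which equals $b$ exactly on $Z_b(u)$. So a jump neither increases $|Z_b\cap U|$ nor adds a cell outside $U$ to $Z_b$.

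We first choose answers from which the certificate learns almost nothing. Consider the sets
$$Z_b(w)\setminus\bigl(Z_b(u)\cup E(s,t)\bigr)$$
for all nodes $u,w$, bits $b$ and times $s,t$. By (C3), there are at most $G=2(Cn^k)^2(T+1)^2$ of them. Put $\sigma=\lceil\log_2G\rceil+2=O(\log n)$. A uniformly random word is constant on a given set of size at least $\sigma$ with probability at most $1/(2G)$. We can therefore fix a word $\xi$ that is constant on none of these sets of size at least $\sigma$.

A downward path is a *$U$-path* if, at each of its query edges, the label agrees with $\xi$ on the parent's free cells outside $U$. It is *complete* if it ends at a leaf. Every $U$-path extends to a complete one. If $U'\subseteq U$, every $U'$-path is a $U$-path.

Define the *gain*
$$g_b^U(u,w)=|Z_b(w)\cap U|-|Z_b(u)\cap U|.$$

**Lemma A.2.** Let $U=E(s,t)$, and consider a $U$-path from $u$ to $w$ with $s\le t(u)$ and $t(w)\le t$.

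- **(a)** For all $V\supseteq U$ and both bits $b$, we have $g_b^V(u,w)\le g_b^U(u,w)+\sigma$.
- **(b)** If every label on the path gives $b$ to all free cells in $U$, then $g_{1-b}^U(u,w)\le0$.

*Proof.* (a) Let $j\in Z_b(w)\setminus(Z_b(u)\cup U)$, and take an edge at which $j$ enters $Z_b$. By (1), this is a query edge whose label has $x_j=b$. The label fits the parent, so $j$ is free there, and $\xi_j=b$. Thus $\xi$ is constant on the set of such $j$, which therefore has fewer than $\sigma$ elements.

(b) Within $U$, each label equals $1-b$ only on the parent's $Z_{1-b}$. Apply (1) to every edge. ∎

**Definition A.3.** Let $u$ be a node, let $d\in\{t(u),\dots,T\}$ and $R\ge0$, and put $U=E(t(u),d)$. The triple $(u,d,R)$ is a *task* if every complete $U$-path from $u$ contains a node $w$ with $t(w)\le d$ and $g_b^U(u,w)>R$ for some $b$. The task has *target* $R$, *length* $d-t(u)$ and *region* $U$.

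A node is *inside* the task if it is reached from $u$ by a $U$-path on which both gains $g_b^U(u,\cdot)$ stay at most $R$.

The start node $u$ is inside its task. Every node inside has time in $[t(u),d]$, as one sees by completing its path.

For $R\le n/3$, the triple $(\text{root},T,R)$ is a task. Indeed, a leaf has $|Z_b|\ge(n-1)/2$ for some $b$. By Lemma A.2(a), the gain within the region is then at least $(n-1)/2-\sigma>n/3$.

### A.4 Splitting a Task

**Lemma A.4.** Let $K\ge1$ and $\rho\ge\sigma+2$ be integers. Let $(u,d,R)$ be a task with target $R=8K\rho$, region $U$ and length at most $L$, where $L\ge R$. Put $L'=2L/K$. Then there are at least $K^2R/(80L)$ tasks, called *subtasks*, of target $\rho$ and length at most $L'$, such that:

- **(a)** every node inside a subtask is inside the given task;
- **(b)** if two nodes with the same time are inside different subtasks, their boxes differ on more than $L'$ cells of $U$.

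*Proof.* Write $g(w)=(g_0^U(u,w),g_1^U(u,w))$. Vectors are ordered componentwise, and adding a number to a vector adds it to both components.

*Step 1: latest exits.* Let $a\in[0,R]^2$. On a complete $U$-path from $u$, the *exit from $a$* is the first node $w$ with $g(w)\not\le a$. By the definition of a task, it exists and has time at most $d$. Let $\delta(a)$ be the largest time of an exit from $a$ over all such paths. Then $\delta$ is monotone and takes values in $[t(u),d]$.

Fix a path attaining $\delta(a)$, and let $u_a$ be the node before its exit. We have $g\le a$ from $u$ to $u_a$. The next edge increases a gain, so it is not a jump. Hence
$$\delta(a)-1\le t(u_a)\le\delta(a).\tag{2}$$

If $a+\rho\in[0,R]^2$, then also
$$\delta(a+\rho)\ge\delta(a)+1.\tag{3}$$
To see this, continue from $u_a$ by a complete $\emptyset$-path, and let $w$ be the exit from $a+\rho$. Suppose that $t(w)\le t(u_a)+1$. The set $E(t(u_a),t(w))\subseteq U$ then has at most two cells, so Lemma A.2(a) gives $g(w)\le a+2+\sigma\le a+\rho$. This is a contradiction. So $t(w)\ge t(u_a)+2$, and (3) follows from (2).

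*Step 2: candidate subtasks.* Suppose that $a+2\rho\in[0,R]^2$. Put
$$Q_a=(u_a,\ \delta(a+2\rho),\ \rho),\qquad U_a=E(t(u_a),\delta(a+2\rho))\subseteq U.$$
For a $U_a$-path from $u_a$ to a node $w$ of time at most $\delta(a+2\rho)$, Lemma A.2(a) gives
$$g_b(w)\le a_b+g_b^{U_a}(u_a,w)+\sigma.\tag{4}$$

A complete $U_a$-path from $u_a$, preceded by the path from $u$ to $u_a$, is a complete $U$-path. Its exit $w$ from $a+2\rho$ comes after $u_a$ and has time at most $\delta(a+2\rho)$. By (4), some $b$ has $g_b^{U_a}(u_a,w)>2\rho-\sigma\ge\rho$. So $Q_a$ is a task.

By (4) again, every node inside $Q_a$ satisfies $g\le a+2\rho$, as do all earlier nodes on its path from $u$. This gives (a).

*Step 3: little is forgotten inside a subtask.* We claim that every node $w$ inside $Q_a$ satisfies, for both bits $b$,
$$a_b-|U_a|<g_b(w)\le a_b+2\rho.\tag{5}$$
Only the left inequality is new. Continue from $w$ to a leaf, using labels that give $b$ to the free cells in $U_a$ and agree with $\xi$ on the other free cells. The exit $w^*$ from $a+2\rho$ comes after $w$ and has time at most $\delta(a+2\rho)$.

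By Lemma A.2(b), we have $g_{1-b}^{U_a}(u_a,w^*)\le g_{1-b}^{U_a}(u_a,w)\le\rho$. So (4) gives $g_{1-b}(w^*)\le a_{1-b}+2\rho$. The exit must therefore be due to the other component, that is, $g_b(w^*)>a_b+2\rho$. But $g_b(w^*)-g_b(w)\le|U_a|+\sigma$ by Lemma A.2(a). This proves (5).

*Step 4: selection.* For integers $0\le i<K$ and $0\le j\le R/(20L')$, put
$$a(i,j)=(4\rho i+10L'j,\ 4\rho i).$$
Then $a(i,j)+4\rho\in[0,R]^2$. For $a=a(i,j)$, by (2) and (3), the length of $Q_a$ is at most
$$\delta(a+2\rho)-\delta(a)+1\le\delta(a+4\rho)-\delta(a).$$
For fixed $j$, the sum of these bounds over $i$ telescopes to at most $L$. So at least $K/2$ values of $i$ give length at most $L'$. Take the corresponding $Q_a$ as the subtasks. Their number is at least
$$\frac K2\cdot\frac R{20L'}=\frac{K^2R}{80L}.$$

*Step 5: separation.* Let $a=a(i,j)$ and $i'>i$. Nodes inside $Q_a$ have time at most $\delta(a+2\rho)$. Nodes inside $Q_{a(i',j)}$ have time at least $\delta(a+4\rho)-1$, which is larger by two applications of (3). Hence the two nodes in (b) belong to different values of $j$.

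For a subtask, $|U_a|\le2L'$, and also $2\rho<2L'$ because $L\ge R$. By (5), the value of $g_0-g_1$ at a node inside it is at distance less than $4L'$ from $10L'j$. Its values at the two nodes thus differ by more than $2L'$. A cell of $U$ contributes at most 2 to this difference, and contributes nothing if the two boxes agree there. This proves (b). ∎

### A.5 Proof of the Certificate Bound

Put $\rho=\sigma+2$ and $K=\lfloor (n/(3\rho))^{1/(2k)}/8\rfloor$, so that $K=n^{1/(2k)-o(1)}$. For $0\le s\le2k$, put
$$R_s=(8K)^{2k-s}\rho,\qquad L_s=(2/K)^s\,n^{1+\varepsilon}.$$
Then $R_0\le n/3$ and $R_0=\Theta(n)$. Moreover, $R_s/L_s=16^{-s}R_0/L_0$, which is at most 1 and is $\Theta(n^{-\varepsilon})$.

Start with the task $(\text{root},T,R_0)$ at level 0, and apply Lemma A.4 repeatedly. A task at level $s$ has target $R_s$ and length at most $L_s$. For $s<2k$, it has $\Omega(K^2n^{-\varepsilon})$ subtasks. The number of tasks at level $2k$ is therefore at least
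$$\Omega(K^{4k}n^{-2k\varepsilon})=n^{2-2k\varepsilon-o(1)}.$$
There are only $T+1$ times. So some time $t$ is shared by the start nodes of $N$ of these tasks, where
$$N\ge n^{1-(2k+1)\varepsilon-o(1)}=n^{\frac{2k+2}{4k+3}-o(1)}.\tag{6}$$

For $s<2k$, put $V_s=E(t-L_s,t+L_s)$, so that $|V_s|\le6L_s$. Take two of the $N$ tasks, and let their last common ancestor in the tree of tasks have level $s$. By Lemma A.4(a), their start nodes are inside different subtasks of that ancestor. Its time interval contains $t$, so its region lies in $V_s$. By Lemma A.4(b), the two boxes differ on more than $2L_s/K\ge|V_s|/(3K)$ cells of $V_s$.

In particular, the $N$ boxes are distinct, and $N\le Cn^k$ by (C3).

From each nonempty $V_s$, draw $q=\lceil6K\ln(Cn^k)\rceil$ cells independently and uniformly. A given pair of the boxes agrees on all the drawn cells with probability at most $e^{-q/(3K)}\le N^{-2}$. Hence some set of at most $2kq$ cells distinguishes all $N$ boxes. By (C3),
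$$N\le C(2kq)^k\le n^{1/2+o(1)}.$$
Since $(2k+2)/(4k+3)>1/2$, this contradicts (6) for large $n$. This proves Lemma 4.4, and with it Theorem 4.1. ∎
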